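# Curvature of Gaussian energy landscapes and limits on the number and width of minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical spin glass model of a deep neural network has exponentially many minima, and the lower ones are narrower. We ask how far another centred Gaussian loss of constant variance can improve on it. The gradient covariance of such a loss defines a metric. From a lower bound on its curvature, we bound the expected number of minima from below and their mean entropy from above, at every energy below a threshold. The pure spin glass attains both bounds to leading exponential order. For nonnegative curvature in dimension $n$, minima account for at least a fraction $(2e)^{-n}/(7\sqrt n)$ of the expected number of critical points. We then construct a two-branch model in which lower minima are wider, with an entropy gain linear in $n$. Below the most common energy, no homogeneous landscape of nonnegative curvature can gain more than $4n$.

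---

A high-dimensional minimisation problem is often summarised by how many local minima it has and how wide they are. In machine learning, both depend on the choice of model. It is therefore natural to ask how much can be gained by choosing well.

Becker, Zhang and Lee [1] studied these quantities in the model of [2], which replaces a network of depth $H$ by the spherical $H$-spin glass. They counted its complex critical points and computed the entropy of its minima, defined as minus the log-determinant of the Hessian. Lower minima turned out to be narrower, although less markedly so in deeper networks. They closed by proposing a search for architectures in which lower minima are wider.

Exact asymptotics for minima usually rest on a solvable random matrix. They are known for isotropic fields [3–7], their diffeomorphic images [8], and multi-species spin glasses [9,10]. Recent work varies the law of the couplings while keeping the covariance [11], and the free energy of balanced multi-species models is known to be bounded below by that of a single-species model [12]. For a general covariance, the expected Euler characteristic of a sublevel set is explicit [13], but it is a signed count whose accuracy is established in fixed dimension at extreme levels [13,14]. Easther, Guth and Masoumi [15] argued heuristically that minima should be only exponentially rare among critical points well beyond the isotropic case.

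This Letter proves bounds that need no solvable matrix. They apply to centred Gaussian losses of constant variance and depend only on the gradient covariance. In particular, the asymptotic entropy formula of [1] becomes an upper bound at every finite size, for all such losses with the variance and gradient covariance of the $H$-spin model. We also construct a model in which lower minima are wider, and determine the largest possible order of this effect among homogeneous landscapes of nonnegative curvature.

A *landscape* is a smooth centred Gaussian field $f$ on a closed manifold $M$ of dimension $n\ge2$, such that $\mathbb Ef(x)^2=1$ and the metric
$$g=\mathbb E[df\otimes df]$$
is positive definite. Volumes, Hessians and the sectional curvature $K$ refer to $g$. The landscape is *homogeneous* if its law is invariant under a transitive group of diffeomorphisms. A minimum $x$ has *depth* $-f(x)$ and *entropy* $-\log\det\nabla^2f(x)$.

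At each point, in an orthonormal frame, $\nabla^2f=-fI+R$, where $f$, $\nabla f$ and $R$ are independent. For orthonormal vectors $e,e'$, the Gauss equation reads [13, Sec. 12.2]
$$\mathbb E\big[R(e,e')^2-R(e,e)R(e',e')\big]=1-K(e,e').\tag{1}$$
Let $\det_+X$ equal $\det X$ if $X$ is positive definite and zero otherwise, and put $D=\det_+(uI+R)$. By the Kac–Rice formula [14, Theorems 1 and 2], the expected number of minima per unit depth and their mean entropy are
$$\rho(u)=\frac{e^{-u^2/2}}{(2\pi)^{(n+1)/2}}\int_M\mathbb ED,\qquad S(u)=-\frac{\int_M\mathbb E[D\log D]}{\int_M\mathbb ED}.\tag{2}$$

The $H$-spin model has covariance $(x\cdot x')^H$ on the unit sphere $S^n$. Its metric is $H$ times the round metric, so $K=1/H$. For this model $R=\sqrt{1-1/H}\,W$, where $W$ is a GOE matrix with off-diagonal variance one.

*Number of minima*: For $v>0$ and $u\ge u_*=2\sqrt{nv}$, define
$$\Omega(u)=n\int_{-2}^2\log\big(u-\sqrt{nv}\,\lambda\big)\frac{\sqrt{4-\lambda^2}}{2\pi}\,d\lambda .$$
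For $E\ge2\sqrt v$, let $m=m(E)$ be the smaller root of $E=1/m+vm$. The standard formulas for the semicircle law are
$$\Omega'(u)=\frac{u-\sqrt{u^2-4nv}}{2v},\qquad \frac{\Omega(\sqrt nE)}n=\frac12\log n-\log m+\frac v2m^2.\tag{3}$$

**Theorem 1.** *If a landscape satisfies $K\ge1-v$, then for every $u\ge u_*$,*
$$\rho(u)\ge\frac{\operatorname{vol}(M)}{(2\pi)^{(n+1)/2}}\,e^{\Omega(u)-u^2/2}.\tag{4}$$

*Proof*: Let $R=\sum_j\xi_jA_j$ be any centred Gaussian symmetric matrix for which the left side of (1) is at most $v$ on all orthonormal pairs. Here $\xi$ is a standard normal vector. By (2), it suffices to prove
$$\mathbb E\det{}_+(uI+R)\ge e^{\Omega(u)}\qquad(u\ge u_*).\tag{5}$$

The function $D(u,\xi)$ is locally Lipschitz, log-concave, homogeneous of degree $n$, and nondecreasing in $u$. For $s,u>0$ put $z_s(u)=\mathbb ED^s>0$. Marginals of log-concave functions are log-concave [17], so $z_s$ is log-concave. For fixed $u>0$ we have $\det(uI+R)\neq0$ almost surely. Dominated convergence then shows that $z_1$ and $z_2$ are continuously differentiable and that $\mathbb E|\nabla_\xi D|^2$ is continuous. For $s=1,2$, set $q_s=z_s'/(sz_s)$.

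Where $D>0$, choose an orthonormal eigenbasis of $uI+R$, with eigenvalues $\lambda_i>0$. Differentiating the determinant twice gives
$$(\Delta_\xi+v\partial_u^2)D=D\sum_{i\ne l}\frac{v+\sum_j\big[(A_j)_{ii}(A_j)_{ll}-(A_j)_{il}^2\big]}{\lambda_i\lambda_l}\ge0.\tag{6}$$
This is the only use of the hypothesis on $R$.

To pass across the boundary of $\{D>0\}$, fix $s\in\{1,2\}$ and let $\chi$ be a mollification of $(\,\cdot-\epsilon)_+^s$ at scale $\epsilon/2$. It is convex, nondecreasing and zero near the origin. Thus $\chi(D)$ is smooth, and (6) gives
$$(\Delta_\xi+v\partial_u^2)\chi(D)\ge\chi''(D)\big(|\nabla_\xi D|^2+v(\partial_uD)^2\big).$$
Gaussian integration by parts and Euler's identity give
$$\mathbb E\Delta_\xi\chi(D)=\mathbb E[\xi\cdot\nabla_\xi\chi(D)]=n\,\mathbb E[D\chi'(D)]-u\,\partial_u\mathbb E\chi(D).$$
Let $\epsilon\downarrow0$, using Fatou's lemma for the term containing $\chi''$. In the sense of distributions on $u>0$,
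$$vz_1''-uz_1'+nz_1\ge0,$$
$$vz_2''-uz_2'+2nz_2\ge2\,\mathbb E|\nabla_\xi D|^2+2v\,\mathbb E(\partial_uD)^2.$$
Log-concavity gives $z_s''\le s^2q_s^2z_s$, and Cauchy–Schwarz gives $\mathbb E(\partial_uD)^2\ge q_2^2z_2$. Hence
$$vq_1^2-uq_1+n\ge0,\qquad vq_2^2-uq_2+n\ge\frac{\mathbb E|\nabla_\xi D|^2}{\mathbb ED^2}.\tag{7}$$
All terms are continuous, so (7) holds at every $u>0$.

For $u>u_*$, the quadratic $vq^2-uq+n$ has two distinct roots, the smaller being $\Omega'(u)$. By (7), $q_s$ never lies strictly between them. As $u\to\infty$ we have $z_s/u^{ns}\to1$, so concavity of $\log z_s$ forces $q_s\to0$, while the larger root diverges. Continuity therefore gives
$$0\le q_s(u)\le\Omega'(u)\qquad(u\ge u_*,\ s=1,2).\tag{8}$$
Thus $\log z_1-\Omega$ is nonincreasing. It tends to zero at infinity, so it is nonnegative, which is (5). ∎

Integrating (4), and using $e^{\Omega(u)}\ge e^{\Omega(u_*)}=(env)^{n/2}$, bounds the total number $\mathcal N_0$ of minima:
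$$\mathbb E\mathcal N_0\ge\operatorname{vol}(M)\Big(\frac{env}{2\pi}\Big)^{n/2}\,\mathbb P\big(Z\ge2\sqrt{nv}\big),\tag{9}$$
where $Z$ is standard normal.

Suppose that $f$ has the metric of the $H$-spin model, with $H\ge3$, and take $v=1-1/H$. At $u=\sqrt nE$, the exponential rate of (4) is
$$\Theta_H(E)=\frac12\log H+\frac12-\log m+\frac v2m^2-\frac{E^2}2.\tag{10}$$
The rate of (9) is $\frac12\log(H-1)-1+2/H$. These are exactly the rates of the $H$-spin model [5]. Both bounds are therefore sharp at the exponential scale.

Layered architectures obey almost the same bound. Give layer $i$ its own sphere $S^{n_i}$, and let the covariance be a polynomial in the overlaps $x_i\cdot x_i'$ with nonnegative coefficients summing to one. Monomials of different degrees represent parallel branches and skip connections. The metric is the product of the round metrics scaled by $h_i$, the mean degree in layer $i$, which we assume positive. Hence $K\ge0$. The unit sphere $S^d$ has area at least $(2\pi e/d)^{d/2}$, and $\mathbb P(Z\ge2\sqrt n)\ge e^{-2n}/(7\sqrt n)$. So (9) gives
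$$\mathbb E\mathcal N_0\ge\frac{e^{-n}}{7\sqrt n}\prod_i\Big(\frac{nh_i}{n_i}\Big)^{n_i/2}.$$
If the layers are balanced, meaning $h_i=Hn_i/n$, the rate is at least $\frac12\log H-1$. No balanced wiring improves the $H$-spin rate by more than $3/(2H)$, whatever the number and sizes of the layers.

*Proportion of minima*: In [1], the number $\mathcal N$ of all critical points serves as a measure of the number of traps. For real critical points and nonnegative curvature, the two expected counts differ by at most a universal exponential factor.

**Theorem 2.** *If a landscape satisfies $K\ge0$, then*
$$\mathbb E\mathcal N_0\ge\frac{(2e)^{-n}}{7\sqrt n}\,\mathbb E\mathcal N.$$

*Proof*: Write the Hessian at a point as $X(\xi)=\sum_j\xi_jB_j$. By Kac–Rice, it suffices to bound $\mathbb E\det_+X/\mathbb E|\det X|$ from below. By (1), the condition $K\ge0$ says that
$$\mathbb E[X(e,e)X(e',e')]\ge\mathbb E[X(e,e')^2]\quad\text{for all vectors }e,e'.\tag{11}$$
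Both (11) and the ratio are invariant under $X\mapsto P^TXP$ with $P$ invertible.

The identity is a possible value of $X$, so $\det_+X(\xi)$ has a positive maximum on $|\xi|=1$, attained at some $\xi^*$. Choose $P$ so that $X(\xi^*)=I$. The Lagrange condition gives $\operatorname{tr}B_j=n\xi_j^*$. With $Z=\xi^*\cdot\xi$, we obtain
$$\operatorname{tr}X=nZ,\qquad X=ZI+R',$$
where $R'$ is independent of $Z$. By (11), inequality (5) applies to $R'$ with $v=1$. Therefore
$$\mathbb E\det{}_+X\ge(en)^{n/2}\,\mathbb P(Z\ge2\sqrt n).\tag{12}$$

Now consider the covariance operator $C(Y)=\mathbb E[\operatorname{tr}(XY)X]$ on symmetric matrices. It satisfies $C(I)=nI$. By (11), $C(Y)\succeq\mathbb E[XYX]\succeq0$ whenever $Y\succeq0$. Thus $-I\preceq Y\preceq I$ implies $-nI\preceq C(Y)\preceq nI$, so the eigenvalues $c_j$ of $C$ lie in $[0,n]$. Their sum is $\mathbb E\operatorname{tr}X^2\le\operatorname{tr}C(I)=n^2$.

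Apply $|\lambda|\le\sqrt{2n/e}\,e^{\lambda^2/4n}$ to each eigenvalue of $X$. Since $-\log(1-x/2)\le x\log2$ on $[0,1]$,
$$\mathbb E|\det X|\le\Big(\frac{2n}e\Big)^{n/2}\prod_j\Big(1-\frac{c_j}{2n}\Big)^{-1/2}\le\Big(\frac{4n}e\Big)^{n/2}.$$
Dividing (12) by this bound proves the theorem. ∎

The argument is pointwise. It therefore also holds, per unit volume, for every smooth stationary Gaussian field on $\mathbb R^n$ with nondegenerate gradient, since such a field has $K=0$. This confirms the expectation of [15] for these fields without assuming isotropy. The $H$-spin proportion is $e^{-n(1-2/H)+o(n)}$ [5], so the base $2e$ cannot be lowered below $e$.

*Width of minima*: The same differential inequalities limit how wide minima can be, and how much wider they can become with depth.

**Theorem 3.** *Let a landscape satisfy $K\ge1-v$.*

*(a) For every $u\ge u_*$, we have $S(u)\le-\Omega(u)$.*

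*(b) If the landscape is homogeneous and $u_*\le u_1\le u_2$, then $S(u_2)-S(u_1)\le2n$.*

*(c) If it is homogeneous, $K\ge0$, $0<u_1\le u_2$ and $\rho'(u_1)\le0$, then $S(u_2)-S(u_1)\le4n$.*

For a homogeneous landscape $\rho$ is log-concave, so (c) covers all depths from the most common one onwards.

*Proof*: Jensen's inequality for $D\log D$, applied jointly to the point and the disorder, gives
$$-S(u)\ge\log\Big(\frac1{\operatorname{vol}(M)}\int_M\mathbb ED\Big).$$
Part (a) follows from (5).

For the remaining parts we tilt the law of $\xi$ by $D^s$. Determinantal weights were also used by Akbas and Sra [16], for a matrix small-ball estimate. The relative entropy of the tilted law is
$$\mathrm{KL}_s(u)=s\,\partial_s\log z_s-\log z_s\ge0.$$
It is nondecreasing in $s$ because $\log z_s$ is convex in $s$. Homogeneity gives $-S=\log z_1+\mathrm{KL}_1$. As $z_1$ is nondecreasing,
$$S(u_2)-S(u_1)\le\mathrm{KL}_1(u_1).\tag{13}$$

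The Gaussian logarithmic Sobolev inequality [18] states that $\mathrm{KL}_2\le2\,\mathbb E|\nabla_\xi D|^2/\mathbb ED^2$. For $u\ge u_*$, (8) gives $0\le vq_2\le u$. Hence (7) yields
$$\mathrm{KL}_1(u)\le\mathrm{KL}_2(u)\le2n,$$
which proves (b). Jensen's inequality under the tilted law also gives
$$\mathbb P\big(D(u_*,\xi)>0\big)\ge e^{-\mathrm{KL}_1(u_*)}\ge e^{-2n}.\tag{14}$$

For (c), take $v=1$. By (b), we may assume $u_1<u_*=2\sqrt n$. The function
$$s\log D(u,\xi)-ns\log s=s\log D(u/s,\xi/s)$$
is jointly concave in $(s,u,\xi)$. By [17], $\log z_s(u)-ns\log s$ is jointly concave in $(s,u)$. Bound its value at $(s,u_*)$ by its tangent plane at $(1,u_1)$, and let $s\downarrow0$. With (14), this gives
$$-2n\le-\mathrm{KL}_1(u_1)+n+(u_*-u_1)\,q_1(u_1).$$
The condition $\rho'(u_1)\le0$ means $q_1(u_1)\le u_1$, and $(2\sqrt n-u_1)u_1\le n$. Thus $\mathrm{KL}_1(u_1)\le4n$, and (13) finishes the proof. ∎

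In the notation of [1], $n=\Lambda-1$, $v=1-1/H$ and $u=-\sqrt\Lambda\,\mathcal E/p$, and the Hessian of the loss is $pH/\sqrt\Lambda$ times ours. With these substitutions, $-\Omega(u)-n\log(pH/\sqrt\Lambda)$ is exactly the right side of their Eq. (7). That formula is therefore an upper bound at every finite size, for every landscape with the same metric. The $H$-spin model attains it up to $o(n)$ at each fixed $E>2\sqrt v$.

*Reversal of the tradeoff*: We now make lower minima wider by adding a faint, deep side branch. Fix integers $H\ge3$ and $t\ge1$ and a real number $\tau>0$. In this part $v=1-1/H$. For a large integer $r$, put
$$b=\tau H/r,\qquad a=\sqrt{1-b^2}.$$
On $S^k\times S^\ell$, with $\ell=t^2k$ and $n=k+\ell$, define
$$f(x,y)=a\,f_0(x)+b\,y\cdot F(x).\tag{15}$$
Here $f_0$ is an $H$-spin field and the $\ell+1$ components of $F$ are $r$-spin fields, all independent and of variance one. The side branch shares the weights $x$ and ends in a layer with its own weights $y$. This landscape is homogeneous and has $K\ge0$.

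The idea is that a shallow well of $f_0$ is soft. Its minimum can move further to exploit the side branch, which increases $|F(x)|$ and stiffens all $\ell$ directions of $y$.

With $m=m(E)$, put
$$\mathcal S(E)=\log m-\frac{v+\tau^2}2m^2-t\tau m,\qquad c_k=-\log\big(k^{n/2}(t/b)^\ell\big).$$
The constant $c_k$ does not depend on $E$.

**Theorem 4.** *Let $E>2\sqrt v$ satisfy $(v+2\tau^2)m(E)^2<1$, and let $\epsilon>0$. For every sufficiently large fixed $r$, the following hold as $k\to\infty$.*

*(a) Eventually $|\log\rho(\sqrt kE)-k\Theta_H(E)|\le\epsilon k$ and $|S(\sqrt kE)-c_k-k\mathcal S(E)|\le\epsilon k$.*

*(b) Suppose also that $\Theta_H(E)>0$. With probability tending to one, the logarithm of the number of minima of depth at least $\sqrt kE$ is within $\epsilon k$ of $k\Theta_H(E)$, and all but an exponentially small fraction of these minima have entropy within $\epsilon k$ of $c_k+k\mathcal S(E)$.*

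*Proof*: **Step 1: the Hessian.** The metric scales the two round metrics by $h=a^2H+b^2r$ and by $b^2$. Put
$$\eta=aH/h,\qquad\theta=br/h,\qquad\omega=\eta^2+\theta^2-1/h.$$
Condition on $f_0(x)=-\sqrt k\,\alpha$ and $y\cdot F(x)=-\sqrt k\,\gamma$, so that the depth is $\sqrt k(a\alpha+b\gamma)$. Let $\mu=\eta\alpha+\theta\gamma$.

The round Hessian of a $d$-spin field $\phi$ is $-d\phi I+\sqrt{d(d-1)}\,W$. The mixed derivatives of (15) are $b$ times the gradients of the components of $F$ orthogonal to $y$. Rescaling the two blocks gives
$$D=k^{n/2}b^{-\ell}\det{}_+X,\qquad X=\begin{pmatrix}\mu I+\sqrt{\omega/k}\,W&\sqrt{\theta/k}\,G\\ \sqrt{\theta/k}\,G^T&\gamma I\end{pmatrix}.\tag{16}$$
Here $W$ is GOE and $G$ is an independent $k\times\ell$ standard Gaussian matrix.

**Step 2: its determinant.** For $\gamma>0$ and $0<m<\gamma/\theta$, define the strictly convex function
$$J(m)=\frac1m+\omega m+\frac{t^2\theta}{\gamma-\theta m}.$$
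Let $U$ be the open set of $(\alpha,\gamma)$ with $\gamma>0$ and $\mu>\min J$. Fix a point of $U$.

We first show that $X$ is positive definite with high probability. For unit vectors $e,e'$ and fixed $\varrho\ge0$, consider the quadratic form of $X$ at $(e,\varrho e')$. The mean-square increments of its random part are dominated by those of
$$2k^{-1/2}\big(\sqrt{\omega+\theta\varrho^2}\;\xi\cdot e+\sqrt\theta\,\varrho\;\xi'\cdot e'\big),$$
where $\xi,\xi'$ are independent standard normal vectors. By the Sudakov–Fernique inequality and Gaussian concentration, the minimum of the form over $e,e'$ is, with high probability, at least
$$\mu+\gamma\varrho^2-2\sqrt{\omega+\theta\varrho^2}-2t\sqrt\theta\,\varrho-o(1)\ \ge\ \mu-\min J-o(1).$$
The last inequality follows from $2\sqrt z\le1/m+mz$ by minimising over $\varrho$. Since $\|G\|=O(\sqrt k)$, the estimate is uniform for bounded $\varrho$ and bounds the Schur complement of the lower block. Hence $X\succeq\delta I$ with high probability, for some fixed $\delta>0$.

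That Schur complement is $\mu I-Q$, where
$$Q=\frac\theta{\gamma k}GG^T-\sqrt{\omega/k}\,W.$$
The spectral law of $Q$ converges to the free convolution of a Marchenko–Pastur law and a semicircle law, whose Stieltjes transform has inverse $J$ near infinity [19, Ch. 5]. By analytic continuation, the transform at $\mu$ is the smaller root $m$ of $J(m)=\mu$. Thus $k^{-1}\log\det X$ converges in probability to
$$\Phi(\alpha,\gamma)=\mu m-1-\log m-\frac\omega2m^2+t^2\log(\gamma-\theta m).\tag{17}$$
Indeed, the right side is stationary in $m$, so its $\mu$-derivative is $m$, and it equals $\log\mu+t^2\log\gamma+o(1)$ as $\mu\to\infty$.

To obtain moments we truncate the logarithm, as in [20]. The function $\operatorname{tr}\log\max(|X|,\delta)$ is $O(1)$-Lipschitz in the Gaussian entries. It dominates $\log|\det X|$ and equals $\log\det_+X$ with high probability. Gaussian concentration therefore gives, for every $s>0$,
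$$k^{-1}\log\mathbb E(\det{}_+X)^s\longrightarrow s\Phi(\alpha,\gamma)\quad\text{on }U.\tag{18}$$
The left side is concave in $(\alpha,\gamma)\in\mathbb R^2$ by [17]. So the convergence is locally uniform on $U$, and $\Phi$ is locally concave.

**Step 3: the saddle point.** Put
$$\Psi_s=s(\Phi-t^2\log t)-\tfrac12(\alpha^2+\gamma^2).$$
We maximise it on the line $a\alpha+b\gamma=E$. As $r\to\infty$,
$$(a,b,h,\eta,\theta,\omega)\longrightarrow(1,0,H,1,\tau,v+\tau^2).$$
At these limiting parameters, take
$$\alpha=E,\qquad m=m(E),\qquad\gamma=t+\tau m.$$
Then $J(m)=\mu$ and $J'(m)=-m^{-2}+v+2\tau^2<0$. So this point lies in $U$ and $m$ is the smaller root. Moreover,
$$\partial_\gamma\Psi_1=\tau m+t-\gamma=0,\qquad\partial_\alpha\Psi_1=m-E<0,$$
and (17) gives $\Phi-t^2\log t=-\mathcal S(E)$.

The second derivative along the line is at most $-1$. By the implicit function theorem, this critical point persists smoothly for large $r$ and for $s$ near $1$. It is a strict local maximum both on the line and on the half-plane $a\alpha+b\gamma\ge E$. The corresponding finite-$k$ exponents are uniformly strongly concave on all of $\mathbb R^2$. By (18), this point therefore determines the exponential rate of the integral over either set.

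Give a minimum of entropy $\sigma$ the weight $e^{-(s-1)(\sigma-c_k)}$. By Kac–Rice, (16) and Stirling's formula, the expected total weight of the minima of depth at least $\sqrt kE$ is $e^{k\Gamma_r(s)+o(k)}$, where
$$\Gamma_r(s)=\tfrac12\log h+\tfrac12(1+t^2)+\Psi_s(\text{critical point}).$$
The weighted density at depth exactly $\sqrt kE$ has the same rate. As $r\to\infty$, $\Gamma_r$ converges in $C^1$ near $s=1$ to a function $\Gamma$. Substitution gives
$$\Gamma(1)=\Theta_H(E),\qquad\Gamma'(1)=-\mathcal S(E).$$
The logarithm of the weighted density is convex in $s$, so its derivative at $s=1$, divided by $k$, also converges. That derivative is $c_k-S(\sqrt kE)$. This proves (a).

**Step 4: typical samples.** Markov's inequality gives the upper bound on the number of minima in (b). Choose $\nu\in(0,1)$, independently of $r$, so small that
$$\Gamma(1\pm\nu)\le\Theta_H(E)\mp\nu\mathcal S(E)+\nu\epsilon/4.$$
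Apply Markov's inequality to the weights with $s=1\pm\nu$. For large $r$, with high probability at most $e^{k(\Theta_H(E)-\nu\epsilon/2)}$ of the minima violate the entropy bound in (b). It remains to find at least $e^{k(\Theta_H(E)-\nu\epsilon/4)}$ minima of depth at least $\sqrt kE$.

Choose $E'>E$ with $\Theta_H(E')>\max\{0,\Theta_H(E)-\nu\epsilon/4\}$. By the first moment of [5] and the concentration theorem of [7], with high probability $f_0$ has $e^{k\Theta_H(E')+o(k)}$ critical points of depth at least $\sqrt kE'$.

Discard those at which the matrix $R$ of $f_0$ has norm above $\sqrt k\,(E'+2\sqrt v)/2$. At a given point this event has probability at most $e^{-ck}$. The truncation in Step 2 shows that the root mean square of the determinant is $e^{\Omega(u)+o(k)}$, with $\Omega$ taken in dimension $k$, uniformly for $u\ge\sqrt kE'$. By Kac–Rice and Cauchy–Schwarz, the expected number discarded is at most $e^{k(\Theta_H(E')-c/2)+o(k)}$. So, with high probability, $e^{k\Theta_H(E')+o(k)}$ points remain, each with round Hessian at least $c'\sqrt k\,I$.

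Bernstein's inequality bounds the derivative of a form of degree $d$ along a great circle by $d$ times its supremum. A union bound over nets then gives, with high probability,
$$\sup|f_0|\le C\sqrt k,\qquad\sup|y\cdot F(x)|\le C\sqrt{k\log r},$$
where $C$ depends only on $H$ and $t$. Third derivatives of $f_0$ along great circles are thus at most $CH^3\sqrt k$. By Taylor's theorem, the remaining critical points are the centres of disjoint balls of fixed radius, on whose boundaries $f_0$ exceeds its central value by at least $c''\sqrt k$. The constant $c''$ does not depend on $r$.

Finally, since $b\sqrt{\log r}\to0$,
$$\sup|f(x,y)-f_0(x)|\le\delta_r\sqrt k,\qquad\text{with }\delta_r\to0\text{ as }r\to\infty.\tag{19}$$
Take $\delta_r<\min\{c''/2,E'-E\}$. The minimum of $f$ on each ball times $S^\ell$ is then interior and has depth at least $\sqrt kE$. This proves (b). ∎

Since $m(E)$ decreases with $E$, the profile $\mathcal S$ increases wherever $t\tau m>1$. Take any $H\ge3$ and any finite list of depths strictly between the threshold $2\sqrt v$ and the ground state, where $\Theta_H$ vanishes. Choose $\tau$ small, then $t$ large, then $r$ large. Typical minima become exponentially wider at each successive depth.

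The gain can be a substantial fraction of $n$. Take $t=4$ and $\tau=7$, so that $n=17k$. Let $E_1$ and $E_2$ correspond to $m=1/10$ and $m=1/30$. The hypothesis of Theorem 4 holds because $v+98<100$, and
$$\mathcal S(E_2)-\mathcal S(E_1)=-\log3+\frac{v+49}{225}+\frac{28}{15}>0.98.$$
For large $r$ and $k$, the mean entropy therefore rises by more than $n/18$. Both depths exceed $2\sqrt n$, and both have $\Theta_H>0$ once $H$ is large. Hence the linear order in Theorem 3(b,c) is optimal.

This reversal does not make lower losses accessible. Given $f_0$, one can sample the independent side branch and run any optimiser on $f$. By (19), its output attains the same loss on $f_0$, up to $\delta_r\sqrt k$.

To summarise, the $H$-spin model is extremal among centred Gaussian losses with its variance and gradient covariance. Below the threshold energy, and to leading exponential order, it has the smallest expected number of minima and the largest mean entropy. Lower minima can be made wider, as proposed in [1]. For homogeneous landscapes with $K\ge0$ and depths beyond $2\sqrt n$, the largest possible entropy gain per dimension lies between $1/18$ and $2$. We have not determined this constant, nor the best base in Theorem 2, which lies between $e$ and $2e$. Theorems 1–3 concern expectations over the disorder, while Theorem 4(b) holds for typical samples.
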